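# Sharp Bounds for DP-FTRL: Correlated Noise Does Not Remove Iterate Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FTRL trains a private model by adding temporally correlated Gaussian noise to its gradients. Kairouz et al. (2021) proved that one pass over $n$ examples in dimension $d$ gives excess population risk $\tilde O(n^{-1/2}+\sqrt\alpha)$ on convex Lipschitz losses, where $\alpha\approx\sqrt d/(\varepsilon n)$. They asked whether the algorithm can attain the optimal rate $n^{-1/2}+\alpha$.

We show that it cannot. In every dimension $d\ge2$, a single convex loss forces risk $\Omega(\sqrt\alpha)$ for every admissible noise covariance, all batch sizes, every non-increasing step-size schedule and every weighted average of the iterates. For smooth losses the bound is $\Omega(\alpha^{2/3})$. Independent noise with large batches attains both rates, so correlation improves these worst cases by at most a constant factor. The lower bounds extend to momentum and to several passes.

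The obstruction is the *iterate bias* that Glasgow, Yuan and Ma (2022) quantified for Federated Averaging. When a bound on the third derivative limits this bias, we prove a faster rate for unconstrained DP-FTRL, whose additional term matches our lower bound up to logarithmic factors.

## 1 Introduction

In private stochastic convex optimization, a learner receives i.i.d. examples $\xi_1,\dots,\xi_n$ and must minimize $F(x):=\mathbb E f(x;\xi)$ over a convex set $\mathcal C\subseteq\mathbb R^d$ without revealing much about any one example. We measure privacy by $\rho$-zCDP (Bun and Steinke, 2016) and write
$$\alpha:=\frac{\sqrt d}{n\sqrt{2\rho}} .$$
The usual conversion to $(\varepsilon,\delta)$-privacy makes $\alpha$ of order $\sqrt{d\log(1/\delta)}/(\varepsilon n)$. For $G$-Lipschitz losses and minimizers of norm at most $D$, the optimal excess risk is of order $GD(n^{-1/2}+\alpha)$ (Bassily et al., 2014, 2019).

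DP-FTRL (Kairouz et al., 2021) and its matrix-factorization successors are widely used for private training because their privacy requires neither convexity nor random sampling. They correlate the noise across steps so that most of it cancels in the running sum of gradients. Algorithm 1 describes the family.

> **Algorithm 1 (DP-FTRL with an arbitrary noise covariance).**
>
> *Fixed in advance:* nonempty batches $B_1,\dots,B_T\subseteq[n]$, a $T\times T$ covariance $\Sigma\succ0$, step sizes $\eta_t>0$, momentum $\mu\in[0,1)$, and weights $\omega_t\ge0$ summing to one.
>
> 1. Draw $z_1,\dots,z_T\in\mathbb R^d$ whose $d$ coordinate sequences are independent $\mathcal N(0,\Sigma)$ vectors. Set $x_1=\theta_1=m_0=0$.
> 2. For $t=1,\dots,T$, let $g_t$ be the average of $\nabla f(x_t;\xi_i)$ over $i\in B_t$, and set
> $$m_t=\mu m_{t-1}+g_t+z_t,\qquad \theta_{t+1}=\theta_t-\eta_tm_t,\qquad x_{t+1}=\Pi_{\mathcal C}(\theta_{t+1}).$$
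> 3. Return $\hat x=\sum_{t=1}^{T+1}\omega_tx_t$.

The original algorithm has batch size one, a constant step size, $\mu=0$ and binary-tree noise. Its known risk bound has $\sqrt\alpha$ in place of $\alpha$, although variants for linear and least-squares losses are optimal up to logarithms. Kairouz et al. (2021, Section 8) therefore asked:

*"Can DP-FTRL achieve the optimal excess population risk for all convex losses in a single pass?"*

We answer this question in the negative, and show that changing the covariance does not help (Theorem 2). Table 1 lists the resulting rates.

**Table 1: One-pass rates for $G=D=1$, up to the additive term $n^{-1/2}+\alpha$.** The lower bounds hold for every admissible $\Sigma$. The last upper bound is for $\mathcal C=\mathbb R^d$.

| Losses | Previous upper bound | Lower bound (Theorem 2) | Attained by |
|---|---|---|---|
| Lipschitz | $\tilde O(\sqrt\alpha)$ (Kairouz et al., 2021) | $\sqrt\alpha$ | independent noise (Proposition 3) |
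| $H$-smooth | $\tilde O((H\alpha^2)^{1/3})$, realizable case (Asi et al., 2023) | $\min\{\sqrt\alpha,(H\alpha^2)^{1/3}\}$ | independent noise (Proposition 3) |
| $Q$-Lipschitz Hessian, $Q\le\min\{H,1\}$ | none known to us that uses $Q$ | $(Q\alpha^2)^{1/3}$ | tree noise, up to logarithms (Theorem 7) |

The difficulty is that the output is an average. Individual iterates are noisy, but on a quadratic loss the averaging removes nearly all of this noise.

Federated Averaging presents the same difficulty, with an average over clients in place of an average over time. Glasgow, Yuan and Ma (2022) overcame it by showing that changing curvature turns zero-mean fluctuations into a drift of the mean. We carry their idea over to privacy noise:

*Later noise can cancel an earlier perturbation, but it cannot cancel the drift that the perturbation has already caused.*

### 1.1 Related Work

**Correlated noise.** Denisov et al. (2022) and Choquette-Choo et al. (2023) optimize $\Sigma$ for one and several passes, and cheaper correlations continue to be developed (Kalinin et al., 2026).

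The closest analyses are those of Koloskova et al. (2023) and Choquette-Choo et al. (2024). The former bound the average of the values $F(x_t)$, and prove tightness on a quadratic for independent and for anticorrelated noise. The latter study the stationary error of the iterates, and prove that correlation helps in linear regression. Lower bounds on these quantities do not bound the risk of the averaged iterate.

**Other private algorithms.** For smooth losses, near-optimal one-pass rates are available by hiding the iterates (Feldman et al., 2020) or by privatizing gradient differences (Zhang et al., 2022; Choquette-Choo et al., 2025). These methods are not instances of Algorithm 1.

Menart and Nikolov (2025) give query lower bounds for arbitrary optimizers whose oracle privatizes each minibatch. Their non-smooth bound requires high dimension and fewer than $d$ distinct query points, so it does not constrain the original DP-FTRL when $n\ge d$. Our bounds concern a specific family of optimizers, but they hold in every dimension $d\ge2$ and also rule out the optimal one-pass rate for smooth losses.

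**Iterate bias.** From Glasgow, Yuan and Ma (2022) we take the use of iterate bias to prove lower bounds, and the role of third-order smoothness in limiting it. Their argument compares Markov chains driven by independent noise, so arbitrary covariances need a different proof. Orvieto et al. (2022) showed that anticorrelated noise drives gradient descent toward flat regions. Our comparison with large batches follows the comparison of Local SGD with minibatch SGD by Woodworth et al. (2020).

### 1.2 Organization and Notation

Section 2 sets up the problem and explains the mechanism. Section 3 gives the lower bounds, and Section 4 the upper bound under third-order smoothness. The appendices contain all proofs.

Norms are Euclidean or operator norms, and $\|X\|_{L^p}:=(\mathbb E\|X\|^p)^{1/p}$. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. Constants in $O,\Omega,\Theta$ are absolute, and $\tilde O$ also hides logarithms. We assume throughout that $d\ge2$ and $\alpha\le1$.

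## 2 Setup and Technical Overview: Iterate Bias Under Correlated Noise

The set $\mathcal C$ is either $\mathbb R^d$ or the ball of radius $D$ about the origin.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex, $G$-Lipschitz and $H$-smooth on $\mathbb R^d$. The minimum $F^\star$ of $F$ over $\mathcal C$ is attained at some $x^\star$ with $\|x^\star\|\le D$.

**Assumption 2.** Each $\nabla^2f(\cdot;\xi)$ is $Q$-Lipschitz.

Setting $H=\infty$ or $Q=\infty$ drops the corresponding condition, and subgradients are then used where needed. Clipping at norm $G$ has no effect under Assumption 1, so we omit it.

We call $\Sigma$ *admissible* if, for every example $i$ and all vectors $v_1,\dots,v_T$ with $\|v_t\|\le G\,\mathbf 1\{i\in B_t\}/|B_t|$,
$$\sum_{s,t}(\Sigma^{-1})_{st}\langle v_s,v_t\rangle\le2\rho. \tag{1}$$
By the formula for the Rényi divergence between Gaussians, (1) says exactly that adding $(z_t)$ to a fixed gradient stream is $\rho$-zCDP when one example's gradients may be replaced by zero. Tree aggregation and all matrix mechanisms calibrated without amplification therefore satisfy it.

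An instance of Algorithm 1 makes *at most $k$ passes* if $\sum_t|B_t|\le kn$. Its schedule is *$\Gamma$-regular* if
$$\bar\eta_t:=\sum_{s=t}^T\mu^{s-t}\eta_s\le(1-\mu)\,\Gamma\,\eta_{t-1}\qquad(2\le t\le T). \tag{2}$$
Non-increasing step sizes satisfy (2) with $\Gamma=(1-\mu)^{-2}$, which equals $1$ without momentum. If only $\eta_t/t$ is non-increasing, as with linear warm-up followed by decay, then $\eta_s\le(s-t+2)\eta_{t-1}$ for $s\ge t$, and $\Gamma=2(1-\mu)^{-3}$ suffices.

### 2.1 The Noise That Cannot Be Cancelled

Let $\nu_t^2:=1/(\Sigma^{-1})_{tt}$. This is the variance of a coordinate of $z_t$ given the noise at all other steps. Privacy prevents too many of the $\nu_t$ from being small. For $\theta\in\mathbb R^d$, write $\theta^y$ for the first coordinate and $\theta^u$ for the other $d-1$.

**Lemma 1.** Suppose that $\Sigma$ is admissible and that Algorithm 1 makes at most $k$ passes. Then

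(a) $\displaystyle\sum_{t=1}^T\frac{G}{\nu_t\sqrt d}\le\frac{\sqrt k}{\alpha}$;

(b) $\displaystyle\Pr\big[\|\theta^u_{t+1}\|\le r\big]\le\frac{3r}{\eta_t\nu_t\sqrt d}$ for all $t\in[T]$ and $r>0$.

### 2.2 From Fluctuation to Drift

This subsection is heuristic, and no proof relies on it. Take $\mathcal C=\mathbb R^d$, one pass with batch size one, $\mu=0$ and a constant step size $\eta$. Put $S=\eta n$.

Glasgow, Yuan and Ma (2022) define the iterate bias as the difference between $\mathbb Ex_t$ and the noiseless trajectory. A Taylor expansion gives
$$\mathbb Ex_{t+1}\approx\mathbb Ex_t-\eta\nabla F(\mathbb Ex_t)-\frac\eta2\nabla^3F(\mathbb Ex_t)\big[\operatorname{Cov}(x_t)\big].$$
The last term involves the covariance at a single time. By Lemma 1, a typical iterate fluctuates on a scale $r\gtrsim\alpha GS$, whatever $\Sigma$ is. The accumulated bias can thus be of order $SQr^2\gtrsim Q\alpha^2G^2S^3$.

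Keeping this below $D$ limits $S$, while the noiseless optimization error is $D^2/S$. This suggests a risk of $(Q\alpha^2G^2D^5)^{1/3}$.

## 3 Lower Bounds for DP-FTRL

Define
$$\bar H:=\min\{H,\ QD,\ \sqrt{GQ}\},\qquad \Phi(a):=\min\Big\{\sqrt a\,GD,\ \big(\bar Ha^2G^2D^4\big)^{1/3},\ \bar HD^2\Big\}.$$

**Theorem 2 (Lower bound for every noise covariance).** Let $H,Q\in(0,\infty]$ and $k,\Gamma\ge1$. There is an infinitely differentiable loss $f(\cdot;\xi)\equiv F$ satisfying Assumptions 1 and 2 with the following property. Every instance of Algorithm 1 with an admissible covariance, at most $k$ passes and a $\Gamma$-regular schedule satisfies, with probability at least $1/3$,
$$F(\hat x)-F^\star\ \ge\ c\,\Phi\!\left(\frac{\alpha}{\Gamma\sqrt k}\right).$$
Here $c>0$ is an absolute constant.

The loss is chosen first, so the bound holds even if all parameters of the algorithm are tuned to it.

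### 3.1 Interpretation of Theorem 2

**The question of Kairouz et al.** The original DP-FTRL has $k=\Gamma=1$. Its expected excess risk on Lipschitz losses is therefore $\Omega(\sqrt\alpha\,GD)$ for every step size, and the privacy term in its known upper bound is tight up to logarithms.

For example, let $d=n$ and $\rho=G=D=1$. The optimal rate is $n^{-1/2}$, whereas DP-FTRL has risk $\Omega(n^{-1/4})$. Its risk is still $\Omega(n^{-1/3})$ when $H=Q=1$.

**Comparison with independent noise.** The next bound follows from the standard analysis of minibatch dual averaging (Dekel et al., 2012).

**Proposition 3.** Under Assumption 1, some $\rho$-zCDP instance of Algorithm 1 with disjoint batches, diagonal $\Sigma$, $\mu=0$ and a constant step size satisfies
$$\mathbb EF(\hat x)-F^\star=O\Big(\frac{GD}{\sqrt n}+\alpha GD+\min\big\{\sqrt\alpha\,GD,\ (H\alpha^2G^2D^4)^{1/3}\big\}\Big).$$

Theorem 2 shows that no correlation improves on this baseline.

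**Corollary 4 (Sharp one-pass rate).** Let $G/D\le H\le\infty$. Among one-pass instances with admissible $\Sigma$, $\mu=0$ and non-increasing step sizes, the best worst-case expected excess risk under Assumption 1 is
$$\Theta\Big(\frac{GD}{\sqrt n}+\min\big\{\sqrt\alpha\,GD,\ (H\alpha^2G^2D^4)^{1/3}\big\}\Big),$$
and independent noise attains it.

**Several passes.** Let $H\ge G/D$, $Q=\infty$ and $\Gamma=O(1)$. Rearranging Theorem 2 shows that risk $O(\alpha GD)$ requires
$$k=\Omega\Big(\min\Big\{\frac1{\alpha^2},\ \frac{HD}{\alpha G}\Big\}\Big) \tag{3}$$
passes. The hard loss does not depend on the example, so this applies to both population and empirical risk. For empirical risk, (3) is sharp, because full-batch gradient descent with independent noise attains it (Appendix B.1).

**Scope.** The bound weakens as $\mu\to1$, and it does not cover adaptive optimizers. Some restriction on the optimizer is needed. Accelerated SGD (Lan, 2012) on $T$ disjoint batches has risk $O(HD^2/T^2+\alpha\sqrt T\,GD+GD/\sqrt n)$, which gives the exponent $4/5$ in place of $2/3$.

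### 3.2 Building the Hard Loss From Iterate Bias

Let $G=D=1$ and write $x=(y,u)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth convex function $\chi$ on $[0,\infty)$ with $\chi'=0$ on $[0,\frac1{16}]$ and $\chi'=1$ on $[\frac18,\infty)$. Take parameters $\kappa\ge1$ and $0<\gamma\le\Lambda/225$, and put
$$\beta:=\frac3\kappa\sqrt{\gamma/\Lambda}\le\frac15 .$$
Choose any $u_0$ with $\|u_0\|=\frac34\beta$, and define
$$F(y,u):=\Lambda\,\chi\Big(\sqrt{(\tfrac34-y)^2+\kappa^2\|u-u_0\|^2}\Big)+(\Lambda-\gamma)\,y. \tag{4}$$

This is a valley whose floor $u=u_0$ descends with slope $\gamma$ and whose walls become more curved toward the minimizer. A displacement from the floor in any direction produces a push back up the valley. The gradient can move $y$ forward only inside the thin cone
$$\mathcal K:=\{(y,u):\|u-u_0\|<\beta(\tfrac34-y)\}.$$

**Lemma 5 (Geometry).** There is an absolute constant $C_0\ge2$ for which the following hold.

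(a) $F$ is convex, $2\Lambda\kappa$-Lipschitz and $C_0\Lambda\kappa^2$-smooth, and its Hessian is $C_0\Lambda\kappa^3$-Lipschitz.

(b) $F$ has a global minimizer in the unit ball, and $F(y,u)-F^\star\ge\gamma/8$ whenever $y\le\frac12$.

(c) $\partial_yF\ge-\gamma$ everywhere and $\partial_yF\ge\gamma$ outside $\mathcal K$. Moreover, $0\notin\mathcal K$.

(d) If $\Pi_{\mathcal C}(\theta)\in\mathcal K$, then $\|\theta^u\|\le3\beta\big(1+(\theta^y)_-\big)$.

Small steps make little progress, and large steps rarely land in $\mathcal K$. One obstacle remains: admissibility gives no upper bound on the noise, so the noise alone could carry $y$ forward. We handle this by pairing the run driven by $z$ with the run driven by $-z$. The noise cancels in the sum of their first coordinates, while the pushes from the walls add.

**Lemma 6 (Barrier).** Run Algorithm 1 on the loss (4) with an admissible covariance, at most $k$ passes and a $\Gamma$-regular schedule. The first coordinate $\hat y$ of the output satisfies
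$$\Pr\Big[\hat y\le\frac12\Big]\ge\frac12\Big(1-\frac{54\,\beta\gamma\,\Gamma\sqrt k}{\alpha}\Big).$$

Theorem 2 follows by taking $\gamma$ as large as these two lemmas allow.

## 4 Upper Bounds for DP-FTRL Under Third-Order Smoothness

The bound in Theorem 2 decreases when $QD$ falls below $H$. We now show that the original algorithm realizes this gain.

We first recall its tree noise. Let $L=\lceil\log_2(n+1)\rceil$, and let $\ell(j)$ be the largest power of two dividing $j$. Draw independent $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,\frac{LG^2}{2\rho}I)$, and set
$$b_t=\sum_{j:\ j\le t<j+\ell(j)}\zeta_j,\qquad z_t=b_t-b_{t-1},\qquad b_0=0. \tag{5}$$
Each $b_t$ has at most $L$ terms, one for each nonzero binary digit of $t$. With $B_t=\{t\}$, the resulting algorithm is $\rho$-zCDP (Kairouz et al., 2021, Theorem 4.1).

**Theorem 7 (Upper bound for tree noise).** Let $\mathcal C=\mathbb R^d$, and let Assumptions 1 and 2 hold with $H,Q<\infty$. Run Algorithm 1 with $T=n$, $B_t=\{t\}$, $\mu=0$ and the noise (5), and return $\hat x=\frac1n\sum_{t=1}^nx_t$. Put $\tilde\alpha:=3L^{5/2}\alpha$. For a suitable constant step size,
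$$\mathbb EF(\hat x)-F^\star=O\Big(\frac{HD^2}{n}+\frac{GD}{\sqrt n}+\tilde\alpha GD+\big(Q\tilde\alpha^2G^2D^5\big)^{1/3}\Big).$$

The privacy terms do not depend on $H$. The risk bound uses Lipschitzness only to bound the gradient variance by $G^2$, so it also holds for unclipped quadratic losses with that variance. On such losses the last term vanishes, which explains why Theorem 2 needs a non-quadratic instance.

**Corollary 8.** Let $\mathcal C=\mathbb R^d$ and $H,Q\in(0,\infty]$. Under Assumptions 1 and 2, the better of the algorithms in Proposition 3 and Theorem 7 has expected excess risk $\tilde O\big(GD/\sqrt n+\alpha GD+\Phi(\alpha)\big)$.

Together with Theorem 2, this identifies $\Phi(\alpha)$, up to logarithms, as the extra term in the one-pass rate at every level of second- and third-order smoothness.

## 5 Conclusion

DP-FTRL does not attain the optimal population risk in one pass, and no admissible noise covariance repairs this. The cause is iterate bias, which neither noise cancellation nor averaging removes. It remains open to find the best rate when the noisy gradients may be processed by an arbitrary optimizer, and to determine the logarithmic factors in Theorem 7.

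## Appendix A. Proof of Theorem 2: Lower Bound for Every Noise Covariance

### A.1 Proof of Lemma 1

(a) Fix an example $i$ and a unit vector $e$. In (1), take $v_t=\pm Ge/|B_t|$ with independent uniform signs when $i\in B_t$, and $v_t=0$ otherwise. Averaging over the signs gives
$$\sum_{t:\,i\in B_t}\frac{G^2}{|B_t|^2\nu_t^2}\le2\rho .$$
Summing over $i$ gives $\sum_tG^2/(|B_t|\nu_t^2)\le2\rho n$. By Cauchy–Schwarz,
$$\sum_t\frac G{\nu_t}\le\Big(\sum_t|B_t|\Big)^{1/2}(2\rho n)^{1/2}\le n\sqrt{2\rho k}=\frac{\sqrt{kd}}\alpha .$$

(b) Condition on the data and on $z_1,\dots,z_{t-1}$. Then $\theta_{t+1}$ is a constant minus $\eta_tz_t$, and $z_t$ is Gaussian with covariance $s^2I$. Further conditioning can only reduce a Gaussian variance, so $s\ge\nu_t$.

Let $m=d-1$. The conditional density of $\theta_{t+1}^u$ is at most $(2\pi\eta_t^2\nu_t^2)^{-m/2}$, and a ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi\mathrm e\,r^2/m)^{m/2}$. The probability is therefore at most $\min\{1,\tau^m\}\le\tau$, where $\tau=\sqrt{\mathrm e}\,r/(\eta_t\nu_t\sqrt m)$. Finally, $m\ge d/2$ and $\sqrt{2\mathrm e}<3$. ∎

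### A.2 Proof of Lemma 5

(a) The function $w\mapsto\chi(\|w\|)$ is convex, $1$-Lipschitz and constant on $\|w\|\le\frac1{16}$. Outside that ball, the first three derivatives of the Euclidean norm have operator norms bounded independently of $d$. Hence the second and third derivatives of $\chi(\|w\|)$ are bounded by an absolute constant $C_0\ge2$.

To obtain $F$, we compose this function with an affine map whose linear part has norm $\kappa$, multiply by $\Lambda$, and add a linear function of slope at most $\Lambda$. This gives the stated constants.

(b) Choose $s_0\in(0,\frac18)$ with $\chi'(s_0)=1-\gamma/\Lambda$. The gradient of $F$ vanishes at $(\frac34-s_0,u_0)$, a point of norm at most $\frac34\sqrt{1+\beta^2}<1$.

For $y\le\frac58$ we have $\partial_yF(y,u_0)=-\gamma$. Since $\chi$ is non-decreasing, $y\le\frac12$ implies
$$F(y,u)\ge F(y,u_0)\ge F(\tfrac58,u_0)+\gamma/8\ge F^\star+\gamma/8 .$$

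(c) Let $s$ denote the square root in (4), and read $\chi'(s)/s$ as $0$ at $s=0$. Then
$$\partial_yF=\Lambda\Big(1-\chi'(s)\frac{\frac34-y}{s}\Big)-\gamma\ge-\gamma .$$
Suppose that $\partial_yF<\gamma$, and put $q=2\gamma/\Lambda\le\frac14$. Since $0\le\chi'\le1$, we must have $y<\frac34$ and $(\frac34-y)/s>1-q$. Thus
$$\frac{\kappa^2\|u-u_0\|^2}{(\frac34-y)^2}<\frac1{(1-q)^2}-1\le\frac{32}9q<\frac{9\gamma}\Lambda=\kappa^2\beta^2,$$
so $(y,u)\in\mathcal K$. The origin is not in $\mathcal K$ because $\|u_0\|=\frac34\beta$.

(d) Every $(y,u)\in\mathcal K$ has $y<\frac34$ and $\|u\|\le\beta(\frac32-y)$. This proves the claim when $\Pi_{\mathcal C}(\theta)=\theta$.

Otherwise $(y,u)=\theta/\|\theta\|$ is a unit vector with $\|u\|\le\frac52\beta\le\frac12$. Then $|y|\ge\sqrt3/2>\frac56$, and $y<\frac34$ forces $y<-\frac56$. Hence $\theta^y<0$ and $\|\theta^u\|/|\theta^y|=\|u\|/|y|\le3\beta$. ∎

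### A.3 Proof of Lemma 6

Run the algorithm a second time with noise $-z$, and mark this run with primes. The two runs have the same law. Define
$$Y_t=\theta_t^y+\theta_t'^y,\qquad M_t=m_t^y+m_t'^y,\qquad q_t=\partial_yF(x_t)+\partial_yF(x_t').$$
The noise cancels in these sums, so
$$M_t=\mu M_{t-1}+q_t,\qquad Y_{t+1}=Y_t-\eta_tM_t,\qquad Y_1=M_0=0 .$$
By Lemma 5(c), $q_t\ge-2\gamma$, and therefore $M_t\ge-2\gamma/(1-\mu)$. The same lemma shows that $q_t\ge0$ unless both $x_t$ and $x_t'$ lie in $\mathcal K$.

**Step 1: removing the momentum.** We use a look-ahead sequence, as is customary for heavy-ball methods (e.g., Ghadimi et al., 2015). Set $V_1=0$ and $V_{t+1}=Y_t-\bar\eta_tM_t$.

The identity $\bar\eta_{t-1}=\eta_{t-1}+\mu\bar\eta_t$ gives $V_t=Y_t-\mu\bar\eta_tM_{t-1}$ for $2\le t\le T$, and this also holds for $t=1$. Consequently,
$$V_{t+1}=V_t-\bar\eta_tq_t,\qquad Y_{t+1}=\Big(1-\frac{\eta_t}{\bar\eta_t}\Big)Y_t+\frac{\eta_t}{\bar\eta_t}V_{t+1}.$$
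Since $0<\eta_t\le\bar\eta_t$, the second identity gives $\max_tY_t\le\max_tV_t$ by induction.

**Step 2: bounding the progress in one step.** Put $W_t=\min\{1,(V_t)_+\}$ and $c_t=\gamma\bar\eta_t$. We always have $W_{t+1}-W_t\le\min\{1,2c_t\}$.

Suppose that $W_{t+1}>W_t$. Then $q_t<0$, so both $x_t$ and $x_t'$ lie in $\mathcal K$. In particular $t\ge2$, since $x_1=0\notin\mathcal K$. Also $V_{t+1}>0$, which gives
$$Y_t=V_{t+1}+\bar\eta_tM_t>-\frac{2c_t}{1-\mu}.$$
So one of $\theta_t^y,\theta_t'^y$ exceeds $-c_t/(1-\mu)$. Lemma 5(d), applied to that run, yields
$$\min\{\|\theta_t^u\|,\|\theta_t'^u\|\}\le\frac{3\beta(1+c_t)}{1-\mu}.$$

The right side is deterministic. Apply Lemma 1(b) to each run and take a union bound. Using $\min\{1,2c_t\}(1+c_t)\le3c_t$ and then (2), we obtain for $t\ge2$
$$\mathbb E(W_{t+1}-W_t)_+\le\min\{1,2c_t\}\cdot\frac{18\beta(1+c_t)}{(1-\mu)\,\eta_{t-1}\nu_{t-1}\sqrt d}\le\frac{54\,\beta\gamma\,\Gamma}{\nu_{t-1}\sqrt d}.$$

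**Step 3: summing over time.** If some $Y_t\ge1$, then some $W_t$ equals $1$ by Step 1. As $W_1=0$, this forces $\sum_t(W_{t+1}-W_t)_+\ge1$. Markov's inequality and Lemma 1(a) give
$$\Pr\big[\max_tY_t\ge1\big]\le\frac{54\,\beta\gamma\,\Gamma\sqrt k}{\alpha}.$$

**Step 4: passing to the output.** Suppose that $Y_t<1$ for all $t$. We claim that the first coordinates of $x_t$ and $x'_t$ satisfy $y_t+y_t'\le1$. This is immediate if $\mathcal C=\mathbb R^d$. For the ball, if $\theta_t^y$ and $\theta_t'^y$ are both nonnegative, projection increases neither. Otherwise one of $y_t,y_t'$ is negative and the other is at most $1$.

Averaging with the weights $\omega_t$ gives $\hat y+\hat y'\le1$, so $\min\{\hat y,\hat y'\}\le\frac12$. Because $\hat y$ and $\hat y'$ have the same law,
$$2\Pr[\hat y\le\tfrac12]\ge\Pr[\max_tY_t<1].$$
Step 3 now proves the lemma. ∎

### A.4 Finishing the Proof of Theorem 2

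Rescale lengths by $D$ and gradients by $G$. This replaces $H$ by $HD/G$ and $Q$ by $QD^2/G$, divides the risk and $\Phi$ by $GD$, and preserves (1) and (2). We may thus assume $G=D=1$.

Put $a=\alpha/(\Gamma\sqrt k)\le1$, and choose
$$\lambda=\min\{\bar H,a^{-1/2}\},\qquad\kappa=\max\{1,\lambda\},\qquad\Lambda=\frac{\lambda}{C_0\kappa^2},\qquad\gamma=\frac{\Phi(a)}{225\,C_0}.$$

We have $\Phi(a)\le\min\{\bar H,\sqrt a\}\le\min\{\lambda,1/\lambda\}=C_0\Lambda$. Hence $\gamma\le\Lambda/225$, as the construction requires. Next,
$$2\Lambda\kappa\le\lambda/\kappa\le1,\qquad C_0\Lambda\kappa^2=\lambda\le H,\qquad C_0\Lambda\kappa^3=\max\{\lambda,\lambda^2\}\le Q .$$
By Lemma 5(a) and (b), the loss (4) satisfies Assumptions 1 and 2.

Finally, $\Phi(a)^3\le\min\{a^{3/2},\bar Ha^2\}=\lambda a^2$, so
$$\beta\gamma=3\sqrt{C_0\gamma^3/\lambda}\le\frac{3a}{3375\,C_0}\le\frac a{162}.$$
Lemma 6 gives $\Pr[\hat y\le\frac12]\ge\frac13$. On this event, Lemma 5(b) gives $F(\hat x)-F^\star\ge\Phi(a)/(1800\,C_0)$. ∎

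## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Proposition 3 and Corollary 4

Let $\mu=0$ and $\eta_t\equiv\eta$, and return the average of $x_2,\dots,x_{T+1}$. Write $\tilde g_t=g_t+z_t$. Suppose that $\delta_t=\tilde g_t-\nabla F(x_t)$ has mean zero given the past and that $\mathbb E\|\delta_t\|^2\le s^2$. We first recall why some $\eta$ gives
$$\mathbb EF(\hat x)-F^\star=O\Big(\frac{sD}{\sqrt T}+\min\Big\{\frac{GD}{\sqrt T},\frac{HD^2}T\Big\}\Big). \tag{6}$$

The point $x_{t+1}$ minimizes $\psi_t(x)=\sum_{i\le t}\langle\tilde g_i,x\rangle+\|x\|^2/(2\eta)$ over $\mathcal C$. With $\Delta_t=\|x_{t+1}-x_t\|$, strong convexity gives
$$\psi_t(x_{t+1})\ge\psi_{t-1}(x_t)+\frac{\Delta_t^2}{2\eta}+\langle\tilde g_t,x_{t+1}\rangle.$$
Summing and using $\psi_T(x_{T+1})\le\psi_T(x^\star)$, we get
$$\sum_t\langle\tilde g_t,x_{t+1}-x^\star\rangle\le\frac{D^2}{2\eta}-\sum_t\frac{\Delta_t^2}{2\eta}.$$
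Assumption 1 and Young's inequality give, respectively,
$$F(x_{t+1})-F^\star\le\langle\nabla F(x_t),x_{t+1}-x^\star\rangle+\min\{\tfrac H2\Delta_t^2,\,2G\Delta_t\},$$
$$-\mathbb E\langle\delta_t,x_{t+1}-x^\star\rangle=-\mathbb E\langle\delta_t,x_{t+1}-x_t\rangle\le\eta s^2+\frac{\mathbb E\Delta_t^2}{4\eta}.$$
Combining the last three displays,
$$\mathbb EF(\hat x)-F^\star\le\frac{D^2}{2\eta T}+\eta s^2+\sup_{\Delta\ge0}\Big(\min\{\tfrac H2\Delta^2,2G\Delta\}-\frac{\Delta^2}{4\eta}\Big).$$
The supremum is at most $4\eta G^2$, and it is zero if $\eta\le1/(2H)$. The better of $\eta=D/\sqrt{T(s^2+G^2)}$ and $\eta=\min\{1/(2H),D/(s\sqrt T)\}$ proves (6).

**Proof of Proposition 3.** Use $T\le n$ disjoint batches of size $b=\lfloor n/T\rfloor\ge n/(2T)$, and let $\Sigma=\frac{G^2}{2\rho b^2}I$. This covariance is admissible. Each example enters at most one Gaussian mechanism, so the algorithm is $\rho$-zCDP.

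We may take $s^2=G^2(2T/n+4\alpha^2T^2)$. The first term of (6) is then $O(GD/\sqrt n+\alpha\sqrt T\,GD)$. The two choices
$$T=\min\{n,\lceil1/\alpha\rceil\},\qquad T=\min\big\{n,\big\lceil(HD/(\alpha G))^{2/3}\big\rceil\big\}$$
give the two branches of the minimum. If either choice equals $n$, the second term of (6) is at most $GD/\sqrt n$. ∎

**Sharpness of (3).** Apply (6) to the empirical risk, assumed to have a minimizer of norm at most $D$. Use $T=k$ full batches and $\Sigma=\frac{kG^2}{2\rho n^2}I$, so that $s^2=k\alpha^2G^2$. The error is $O(\alpha GD+\min\{GD/\sqrt k,HD^2/k\})$, which is $O(\alpha GD)$ for $k$ of the order in (3).

**Proof of Corollary 4.** For $H\ge G/D$ and $Q=\infty$, the minimum in the statement equals $\Phi(\alpha)$ and is at least $\alpha GD$. Theorem 2 and Proposition 3 thus leave only the classical lower bound $\Omega(GD/\sqrt n)$.

To obtain it, let $h$ be the Huber function with $h(0)=0$ and $h'(y)=\max\{-1,\min\{1,y/D\}\}$. Put $\tau=1/(3\sqrt n)$ and $f((y,u);\xi)=\frac G2(\tau h(y)-\xi y)$, where $\xi\in\{\pm1\}$ has mean $\tau$ or $-\tau$. Assumption 1 holds, with a minimizer at $(\pm D,0)$.

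By Pinsker's inequality, the two laws of the sample are within total variation $\frac12$. Under one of them, any algorithm fails to give $\hat y$ the correct sign with probability at least $\frac14$. It then has excess risk at least $\tau GD/4$. ∎

### B.2 Proof of Theorem 7: Upper Bound Under Third-Order Smoothness

Take $\eta=S/n$, where
$$S=\min\Big\{\frac n{2H},\ \frac{D\sqrt n}G,\ \frac D{\tilde\alpha G},\ \Big(\frac D{Q\tilde\alpha^2G^2}\Big)^{1/3}\Big\}.$$
It suffices to bound the expected excess risk by $214D^2/S$.

Put $s=\eta\|\zeta_1\|_{L^4}$ and $r=2L^2s$. Gaussian moments give $s\le3^{1/4}\sqrt L\,\alpha GS$, so $r\le\tilde\alpha GS$. The choice of $S$ therefore ensures
$$\eta H\le\tfrac12,\qquad n\eta^2G^2\le D^2,\qquad r\le D,\qquad SQr^2\le D. \tag{7}$$

**The linear response to the noise.** Let $A=\nabla^2F(x^\star)$ and $R=I-\eta A$, so that $0\preceq R\preceq I$. Define $e_1=0$ and $e_{t+1}=Re_t-\eta z_t$. Summation by parts gives
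$$e_{t+1}=-\eta\Big(b_t-\sum_{i=1}^{t-1}(I-R)R^{t-1-i}b_i\Big).$$
We have $\|(I-R)R^m\|\le1/(m+1)$ and $\sum_{m=1}^n1/m\le L$. Since each $b_i$ has at most $L$ terms, every $e_t$, and every average of the $e_t$, has the form
$$e=\eta\sum_jK_j\zeta_j,\qquad\sum_j\|K_j\|\le2L^2, \tag{8}$$
with deterministic matrices $K_j$. In particular, $\|e\|_{L^4}\le r$.

Call a square-integrable function $v$ of the data and the noise *stable* if, for every $j$, setting $\zeta_j$ to zero changes $v$ by at most $4\eta\|\zeta_j\|$.

By (5), $\zeta_j$ enters at most two of the vectors $z_t$. The maps $R$ and $x\mapsto x-\eta\nabla f(x;\xi)$ are non-expansive. Setting $\zeta_j$ to zero therefore changes each of $x_t$ and $e_t$ by at most $2\eta\|\zeta_j\|$. It follows that
$$v_t:=x_t-e_t-x^\star\qquad\text{and}\qquad\hat v:=\hat x-x^\star$$
are stable. The next lemma applies the leave-one-out argument of algorithmic stability (Hardt et al., 2016) to the nodes of the tree.

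**Lemma 9.** Let $v$ be stable and let $e$ have the form (8). Suppose that $\Psi(0)=0$ and $\|\Psi(w)-\Psi(w')\|\le Q\|w-w'\|(\|w\|+\|w'\|)$ for all $w,w'$. Then
$$|\mathbb E\langle\Psi(v),e\rangle|\le4Qr^2\big(\|v\|_{L^2}+r\big).$$

*Proof.* Let $v^{(j)}$ be $v$ with $\zeta_j$ set to zero. It is independent of $\zeta_j$, so $\mathbb E\langle\Psi(v^{(j)}),K_j\zeta_j\rangle=0$. Subtracting this term and using stability and Cauchy–Schwarz,
$$|\mathbb E\langle\Psi(v),\eta K_j\zeta_j\rangle|\le4Q\|K_j\|\,\mathbb E\big[\eta^2\|\zeta_j\|^2(2\|v\|+4\eta\|\zeta_j\|)\big]\le8Q\|K_j\|s^2\big(\|v\|_{L^2}+2s\big).$$
Sum over $j$, and use $16L^2s^2\le4r^2$ and $2s\le r$. ∎

By Assumption 2 and $\nabla F(x^\star)=0$, the lemma applies to both
$$\Psi_1(v)=\big(\nabla^2F(x^\star+v)-A\big)v\qquad\text{and}\qquad\Psi_2(v)=\nabla F(x^\star+v)-Av .$$

**Descent after subtracting the linear response.** Put $w_t=x_t-e_t$ and $N_t=\|v_t\|_{L^2}$. The privacy noise cancels in the recursion for $v_t$:
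$$v_{t+1}=v_t-\eta\big(\nabla F(w_t)+p_t+\delta_t\big),$$
where
$$p_t=\int_0^1\big(\nabla^2F(w_t+\tau e_t)-A\big)e_t\,d\tau,\qquad\delta_t=\nabla f(x_t;\xi_t)-\nabla F(x_t).$$
Given all the noise and the earlier examples, $\delta_t$ has mean zero and second moment at most $G^2$.

The inner product $\langle p_t,v_t\rangle$ differs from $\langle\Psi_1(v_t),e_t\rangle$ by at most $\frac Q2\|e_t\|^2\|v_t\|$. Lemma 9 thus gives
$$|\mathbb E\langle p_t,v_t\rangle|\le\tfrac92Qr^2(N_t+r).$$
We also have $\|p_t\|\le H\|e_t\|$ and $\|p_t\|\le Q\|e_t\|(\|v_t\|+\|e_t\|)$. Multiplying these bounds and using $2\eta H\le1$,
$$2\eta^2\,\mathbb E\|p_t\|^2\le\eta Qr^2(N_t+r).$$
Co-coercivity gives $\|\nabla F(w_t)\|^2\le H\langle\nabla F(w_t),v_t\rangle$. With convexity, this yields
$$-2\eta\langle\nabla F(w_t),v_t\rangle+2\eta^2\|\nabla F(w_t)\|^2\le-\eta\big(F(w_t)-F^\star\big).$$
Expanding $\mathbb E\|v_{t+1}\|^2$ and inserting the last three displays, we obtain
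$$N_{t+1}^2\le N_t^2-\eta\,\mathbb E[F(w_t)-F^\star]+10\,\eta Qr^2(N_t+r)+\eta^2G^2 .$$

Let $N=\max_{t\le n+1}N_t$, which is finite. Summing and using (7) and $N_1\le D$ gives, for every $t\le n$,
$$N_{t+1}^2+\eta\sum_{i\le t}\mathbb E[F(w_i)-F^\star]\le12D^2+10DN.$$
Hence $N^2\le12D^2+10DN$, and so $N\le12D$. By convexity, $\bar w=\frac1n\sum_{t\le n}w_t$ satisfies
$$\mathbb EF(\bar w)-F^\star\le132D^2/S. \tag{9}$$

**Adding the linear response back.** Let $\bar e=\frac1n\sum_{t\le n}e_t$. Then $\hat x=\bar w+\bar e$ and $\|\hat v\|_{L^2}\le13D$. By convexity,
$$F(\hat x)-F(\bar w)\le\langle\nabla F(\hat x),\bar e\rangle=\langle\hat v,A\bar e\rangle+\langle\Psi_2(\hat v),\bar e\rangle .$$
Summing the recursion for $e_t$ gives $SA\bar e=-e_{n+1}-\eta b_n$, whose $L^2$ norm is at most $2r\le2D$. The first term therefore has expectation at most $26D^2/S$. By Lemma 9 and (7), the second has expectation at most $56Qr^2D\le56D^2/S$. Adding (9) gives $214D^2/S$. ∎

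### B.3 Proof of Corollary 8

If $Q=\infty$, then $\bar H=H$ and we use Proposition 3.

Let $Q<\infty$. Suppose that the second derivative of $f(\cdot;\xi)$ along a unit-speed line equals $h$ at some point. At distance $\tau$ from that point it is at least $h-Q\tau$, so the first derivative increases by at least $h^2/Q$ along the line. Lipschitzness forces $h^2\le2GQ$. We may therefore replace $H$ by $\min\{H,\sqrt{2GQ}\}$, which leaves $\bar H$ unchanged.

If $H\le QD$, then $H\le\sqrt2\bar H$, and we use Proposition 3.

If $H>QD$, then $QD\le\sqrt2\bar H$. Also $H^2\le2GQ\le2GH/D$, so $H\le2G/D$. We use Theorem 7. Its first term is $O(GD/\sqrt n)$, and its last term is both $\tilde O((\bar H\alpha^2G^2D^4)^{1/3})$ and $\tilde O(\sqrt\alpha\,GD)$.

In all cases the risk is
$$\tilde O\Big(\frac{GD}{\sqrt n}+\alpha GD+\min\big\{\sqrt\alpha\,GD,\ (\bar H\alpha^2G^2D^4)^{1/3}\big\}\Big).$$
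Since $(\bar H\alpha^2G^2D^4)^{1/3}\le\bar HD^2+\alpha GD$, the minimum is at most $\Phi(\alpha)+\alpha GD$. ∎
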